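# DISTRIBUTION-FREE LIMITS OF ON-LINE WAVELET ESTIMATION OF HAMMERSTEIN SYSTEM NONLINEARITY

Claude

*Autonomous unpublished manuscript*

The on-line algorithm of Śliwiński (2010) stores two sets of empirical wavelet coefficients and returns the quotient of the two expansions. We examine what can be recovered from these coefficients when the i.i.d. input has an arbitrary law on $[0,1]$. The wavelets are continuous and compactly supported, with exactly $p\ge2$ vanishing moments, and scale $j$ is switched on after $2^{cj}$ measurements, $c>1$. For $c>2$ and white Gaussian noise, we construct an input law under which the quotient is inconsistent almost everywhere. A different read-out of the same coefficients recovers a $\nu$-Hölder nonlinearity from $k$ measurements with input-weighted $L_2$ error $O(k^{-\nu/(2\nu+1)}+k^{-\gamma/c})$, where $\gamma=\min\{\nu,\ p\nu/(p+\nu-1),\ p/2\}$. This holds for every input law, stable dynamics and noise with a bounded spectrum. No read-out of the exact coefficients has a better exponent than $\gamma$. For $C^1$ wavelets and $\nu>1$, a slightly weaker lower bound covers every function of the empirical coefficients and excludes the optimal rate at $c=2\nu+1$.

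**Keywords:** Hammerstein systems, on-line nonparametric identification, wavelet estimates, distribution-free rates, lower bounds.

## 1. Introduction

This paper shows how far the on-line wavelet algorithm of Śliwiński (2010) can be freed from assumptions on the input. The algorithm has two subroutines. The first updates the wavelet coefficients of the input density $f$ and of the product $g=\mu f$, where $\mu$ is the nonlinearity. The second divides one expansion by the other. The pointwise rate proved for it is governed by the smallest of three numbers: the smoothness of $\mu$, the smoothness of $f$, and the number $p$ of vanishing moments. Remark 6 of that work recalls that quotient estimates with the rectangular or Haar kernel are distribution-free. Two questions arise:

- Does the quotient remain distribution-free for higher-order wavelets?
- If the first subroutine is kept, what distribution-free accuracy can a new second subroutine offer?

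The classical distribution-free theory of quotient estimates concerns nonnegative kernels (Devroye and Wagner, 1980; Györfi *et al.*, 2002; Greblicki and Pawlak, 2008). Higher-order wavelet quotients were analyzed for inputs with a density (Hasiewicz *et al.*, 2005). Piecewise polynomial least squares estimates have optimal distribution-free rates (Györfi *et al.*, 2002), but they use empirical Gram matrices, which the first subroutine does not store.

The closest work is that of Quan and Lin (2022) on one-pass regression. They rebuild the Gram matrix from a stored series estimate of the density, and we borrow this plug-in idea. Their optimal $L_2$ rate requires a density that is bounded away from zero and smoother than the regression function. Their lower bound counts the memory needed to describe the regression function, and so allows the optimal rate with about $k^{1/(2\nu+1)}$ stored numbers.

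For continuous compactly supported wavelets with $p\ge2$, thresholds $2^{cj}$, and the assumptions of Section 2, we obtain the following:

- *The quotient is not distribution-free.* For $c>2$ and white Gaussian noise, one input law makes it fail almost everywhere, whatever the nonlinearity and the dynamics.
- *The stored coefficients suffice.* A constrained version of the quotient converges in the input-weighted $L_2$ norm, uniformly over all input laws. Its rate is optimal if scales are switched on early enough.
- *There is an exact limit.* Exact coefficients of scales below $J$ determine a $\nu$-Hölder nonlinearity to worst-case accuracy of order $2^{-\gamma J}$, where

$$\gamma=\min\Big\{\nu,\ \frac{p\nu}{p+\nu-1},\ \frac p2\Big\}.\tag{1}$$

For $\nu>1$ we have $\gamma<\nu$, however many vanishing moments are used. The reason is that oscillations of the input density, too fine to be recorded, combine with the slope of $\mu$ to imitate a smooth change of $\mu$.

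## 2. Problem statement

The measurements $(x_k,y_k)$, $k=1,2,\dots$, come from the Hammerstein system

$$y_k=\sum_{i\ge0}\lambda_i m(x_{k-i})+z_k .$$

The target is $\mu(x)=\lambda_0m(x)+Em(x_1)\sum_{i\ge1}\lambda_i$, the regression of $y_k$ on $x_k$. Fix $\nu>0$ and $L\ge1$. Let $\|u\|_\nu$ be the largest of the sup norms of $u,\dots,u^{(r)}$, where $r=\lceil\nu\rceil-1$, and the Hölder constant of $u^{(r)}$ with exponent $\nu-r$. We assume:

1. On $[0,1]$, $|m|\le L$ and $\|\mu\|_\nu\le L$.
2. The unknown impulse response satisfies $\sum_i|\lambda_i|\le L$.
3. The inputs $x_k$, $k\in\mathbb Z$, are i.i.d. with an arbitrary unknown law $P$ on $[0,1]$.
4. The noise has zero mean and is independent of the input, and $E(\sum a_iz_i)^2\le L^2\sum a_i^2$ for all finite sequences $\{a_i\}$.

Errors are measured by $\|u\|_P=(\int u^2dP)^{1/2}$. We call a system *static* if $y_k=\mu(x_k)+z_k$ with i.i.d. $N(0,1)$ noise.

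The scaling function $\varphi$ and the wavelet $\psi$ come from an orthonormal multiresolution analysis. They are real, continuous and supported in $[0,s]$ for an integer $s$, and $\int\varphi=1$. For some $p\ge2$, we have $\int x^l\psi=0$ for $l<p$ and $\int x^p\psi\ne0$. All Daubechies wavelets other than Haar qualify, and those with $p\ge3$ are $C^1$ (Daubechies, 1992).

Put $\varphi_{jn}(x)=2^{j/2}\varphi(2^jx-n)$ and define $\psi_{jn}$ likewise. Let $V_j$ consist of all series $\sum_nw_n\varphi_{jn}$, with no condition on $\{w_n\}$, and let

$$K_j(x,t)=\sum_n\varphi_{jn}(x)\varphi_{jn}(t),\qquad K_ju(x)=\int K_j(x,t)u(t)\,dt .$$

The operator $K_j$ reproduces polynomials of degree below $p$. In particular, $\sum_n\varphi(x-n)=1$, $K_0(x,x)\ge1/s$, and, for functions on the line,

$$\|u-K_ju\|_\infty\lesssim2^{-j\min\{\nu,p\}}\|u\|_\nu .\tag{2}$$

Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\nu$, $L$, the wavelet, and the parameters $c$, $M$ below.

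## 3. On-line algorithm

Fix an initial scale $M\ge0$ and thresholds $\kappa_j=\lfloor2^{cj}\rfloor$, $c>1$. The *first subroutine* of Śliwiński (2010) recursively computes

$$\begin{bmatrix}\hat\alpha_{Mn}\\ \hat a_{Mn}\end{bmatrix}=\frac1k\sum_{i=1}^k\varphi_{Mn}(x_i)\begin{bmatrix}y_i\\1\end{bmatrix},\qquad
\begin{bmatrix}\hat\beta_{jn}\\ \hat b_{jn}\end{bmatrix}=\frac1k\sum_{\kappa_j<i\le k}\psi_{jn}(x_i)\begin{bmatrix}y_i\\1\end{bmatrix},\quad j\ge M .$$

Denote this array by $T_k$. Put

$$J(i)=\min\{j\ge M:\kappa_j\ge i\},\qquad J=J(k),\qquad \varepsilon=2^{-J}\asymp k^{-1/c}.$$

Only the scales $j<J$ are active, so $T_k$ has $O(k^{1/c})$ entries. A *read-out* is any measurable rule that turns the array into a function on $[0,1]$. It may depend on $k$, $\nu$ and $L$.

The original *second subroutine* is the quotient read-out. In kernel form,

$$\hat\mu^{(k)}(x)=\frac{\sum_{i=1}^kK_{J(i)}(x,x_i)\,y_i}{\sum_{i=1}^kK_{J(i)}(x,x_i)} .\tag{3}$$

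To define the *constrained read-out*, we drop the newest scale and remove the bias caused by zero initialization:

$$\begin{bmatrix}\tilde g\\ \tilde f\end{bmatrix}=\sum_n\varphi_{Mn}\begin{bmatrix}\hat\alpha_{Mn}\\ \hat a_{Mn}\end{bmatrix}+\sum_{j=M}^{J-2}\frac{k}{k-\kappa_j}\sum_n\psi_{jn}\begin{bmatrix}\hat\beta_{jn}\\ \hat b_{jn}\end{bmatrix}.$$

Let

$$\rho=\max\{k^{-\nu/(2\nu+1)},\varepsilon^\gamma\},\qquad N=\lfloor\rho^{-1/\nu}\rfloor .\tag{4}$$

Let $\mathcal F$ be the set of trigonometric polynomials $u$ of period 2 and degree at most $N$ with $\|u\|_\nu\le L'$, where $L'=L'(\nu,L)$ is a sufficiently large constant. The estimate $\tilde\mu$ is any measurably chosen element of $\mathcal F$ such that

$$\int_{\mathbb R}(\tilde\mu-u)(\tilde\mu\tilde f-\tilde g)\,dx\le0\quad\text{for all }u\in\mathcal F .\tag{5}$$

**Remark 1.** Condition (5) says that $\tilde\mu$ is a stationary point of $\int(u^2\tilde f-2u\tilde g)$ on the compact convex set $\mathcal F$. Every minimizer satisfies it, so $\tilde\mu$ exists. Without the constraint, stationarity would give the quotient $\tilde g/\tilde f$.

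**3.1. Algorithm properties.** We begin with the quotient. Its value at a zero denominator plays no role.

**Theorem 1.** *Let $c>2$. There exist an atomless law $P$ on $[0,1]$, a number $w>0$, times $k_r\to\infty$, and sets $S_r$, independent under $P$ and with $P(S_r)=w$, having the following property. For every system satisfying Assumptions 1–4 with this input law and i.i.d. $N(0,1)$ noise,*

$$\Pr\{|\hat\mu^{(k_r)}(x)-\mu(x)|>1\}\ge\tfrac13\quad\text{for all }x\in S_r .$$

*Hence, for $P$-almost every $x$, $\hat\mu^{(k)}(x)$ does not converge to $\mu(x)$ in probability.*

The constrained read-out has no such defect.

**Theorem 2.** *Under Assumptions 1–4, for all large $k$ and uniformly in $P$,*

$$E\|\tilde\mu-\mu\|_P^2\lesssim\rho^2\asymp k^{-2\nu/(2\nu+1)}+k^{-2\gamma/c}.$$

*The bound also holds when the read-out is applied to the exact array $ET_k$. In that case one may instead take $\rho=\varepsilon^\gamma$ in (4), which gives $\|\tilde\mu-\mu\|_P\lesssim k^{-\gamma/c}$.*

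The last bound cannot be improved.

**Theorem 3.** *For all large $k$ there are two static systems $(P_0,\mu_0)$ and $(P_1,\mu_1)$, satisfying Assumptions 1–4, that have the same exact array $ET_k$, while*

$$\max_{b=0,1}\|u-\mu_b\|_{P_b}\gtrsim k^{-\gamma/c}\quad\text{for every function }u .$$

*Both input laws have densities. If $\nu\le p-1$, the densities can be taken between $1/2$ and $3/2$ on $[0,1]$.*

A read-out might also draw information from the random fluctuations of $T_k$. The next theorem allows for this.

**Theorem 4.** *Let $\varphi\in C^1$ and $\nu>1$. Put $\bar\nu=\min\{\nu,p-1\}$ and $\gamma'=(p+1)\bar\nu/(p+\bar\nu)$. For all large $k$, every read-out $\check\mu$ of $T_k$ satisfies*

$$\sup E\|\check\mu-\mu\|_P^2\gtrsim\frac{k^{-2\gamma'/c}}{\log^2k},$$

*where the supremum is over static systems that satisfy Assumptions 1–4 and have an input density.*

The proofs are given in the Appendix. We note three consequences.

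- **Exact rate.** Call a guarantee *regular* if it holds both for $T_k$ and for $ET_k$, that is, if it survives the removal of sampling errors. No estimate has a worst-case $L_2$ error of smaller order than $k^{-\nu/(2\nu+1)}$ over static systems with uniform input (Stone, 1982). By Theorems 2 and 3, the best regular distribution-free guarantee is therefore of exact order $k^{-\nu/(2\nu+1)}+k^{-\gamma/c}$.

- **Choice of thresholds.** A regular guarantee of the optimal order exists if and only if $c\le(2\nu+1)\gamma/\nu$. For smooth densities and $p\ge\nu$, Śliwiński (2010) takes $c=2\nu+1$. This choice meets the condition only when $\nu\le1$.

- **Arbitrary read-outs.** For $\nu>1$ we have $\gamma=p\bar\nu/(p+\bar\nu-1)$, so $\gamma\le\gamma'<\gamma+1/4$ and $\gamma'<\nu$. Thus, with $C^1$ wavelets and $c=2\nu+1$, every read-out misses the optimal rate by a power of $k$.

**3.2. Illustration.** Take $\nu=p=3$, so that $\gamma=3/2$ and $\gamma'=8/5$. With $c=7$ and a smooth positive density, the quotient has the pointwise rate $k^{-3/7}$. Over all input laws, the best regular guarantee from the same array is $k^{-3/14}$, and no read-out improves on $k^{-8/35}/\log k$. With $c=7/2$, the constrained read-out attains $k^{-3/7}$ for every input law. It then uses $O(k^{2/7})$ coefficients instead of $O(k^{1/7})$.

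## 4. Final remarks

Vanishing moments have two opposite effects. For $c>2$ they force the on-line kernel to change sign, which makes the quotient fail. They also improve what the stored coefficients reveal, as Table 1 shows. The improvement over the exponent 1 starts at $p=3$.

Table 1. Exact exponents for regular distribution-free guarantees.

| Smoothness | $\gamma$ | Largest $c$ giving the optimal rate |
|---|---|---|
| $\nu\le1$ | $\nu$ | $2\nu+1$ |
| $1\le\nu\le p-1$ | $p\nu/(p+\nu-1)$ | $(2\nu+1)p/(p+\nu-1)$ |
| $\nu\ge p-1$ | $p/2$ | $(2\nu+1)p/(2\nu)$ |

The lower bounds concern the array $T_k$ and do not apply to algorithms that store other statistics. We have not determined whether $\gamma'$ can be replaced by $\gamma$ in Theorem 4, or whether Theorem 1 extends to $1<c\le2$.

## Appendix: Proofs of Theorems

### A. Failure of the quotient (Theorem 1)

**A negative value of the on-line kernel.** Let $q=2^{-c}<1/4$ and $\bar K=\sum_{n\ge0}q^nK_{-n}$. This kernel is uniformly continuous and $\bar K(a,a)\ge1/s$. We show that it takes a negative value by a second-moment argument of Korovkin's type.

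The function $v(a)=\int K_0(a,b)(a-b)^2db$ is bounded and 1-periodic, and

$$\int_0^1v=\iint\varphi(a)\varphi(b)(a-b)^2\,da\,db=0 .$$

The last equality holds because the Fourier transform of $\varphi$ has squared modulus $1+O(\xi^{2p})$ at zero and $p\ge2$ (cf. Sweldens and Piessens, 1994). Since $4q<1$,

$$\int\bar K(a,b)(a-b)^2db=\sum_{n\ge0}(4q)^nv(2^{-n}a),$$

and the average of the right side over $a\in[0,A]$ tends to zero as $A\to\infty$. If $\bar K$ were nonnegative, uniform continuity would bound the left side below by a positive constant.

Hence $\bar K(a,b)<0$ for some dyadic rationals $a\ne b$. Fix them, and fix $w\in(0,1)$ so small that the numbers $H_l=wK_l(a,a)+(1-w)K_l(a,b)$ satisfy

$$\sum_{n\ge0}q^nH_{-n}<0 .\tag{6}$$

Since $K_0$ is continuous and positive at $(0,0)$, there is $n_0$ such that $H_{-n}>0$ for all $n\ge n_0$.

**The input law.** Let $\omega_1,\omega_2,\dots$ be independent, equal to $a$ with probability $w$ and to $b$ otherwise. Put

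$$X_r=\tfrac12+\sum_{l\le r}2^{-j_l}\omega_l,\qquad X=\lim_rX_r .$$

The integers $j_r$ are chosen successively. They grow so fast that $X\in[0,1]$ and $X$ determines all the $\omega_r$. The law $P$ of $X$ is then atomless. The sets $S_r=\{\omega_r=a\}$, $r\ge2$, are independent and have mass $w$.

Suppose that $j_1,\dots,j_{r-1}$ are fixed, with $r\ge2$. We study the limit $j=j_r\to\infty$, allowing constants to depend on the earlier choices. For now, let the inputs be distributed as $X_r$. Let $t$ be a value of $X_{r-1}$, let $\pi_t$ be its probability, and put $x=t+2^{-j}a$. For $k\le\kappa_j$ define

$$D_k=2^{-j}\sum_{i\le k}K_{J(i)}(x,x_i),\qquad W_k=4^{-j}\sum_{i\le k}K_{J(i)}^2(x,x_i).$$

The values of $X_{r-1}$ are finitely many dyadic rationals. So there is a fixed $l_0$ such that, for $l_0\le l\le j$,

$$K_l(x,t+2^{-j}\omega)=2^jK_{l-j}(a,\omega),\qquad\omega\in\{a,b\},$$

and $K_l(x,\cdot)$ vanishes at all other values of $X_r$. Consequently,

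$$ED_k=\pi_tG(k)+O(1),\qquad G(k)=\sum_{i\le k}H_{J(i)-j}.$$

The function $G$ does not depend on $t$ and has bounded increments. It is positive at $\kappa_{j-n_0}$, while $G(\kappa_j)/\kappa_j$ tends to $1-q$ times the negative sum (6). So there is $k\in[\kappa_{j-n_0},\kappa_j]$ with $ED_k=O(1)$ for all $t$ simultaneously.

At this $k$, the summands of $D_k$ are independent and bounded. Those with $i>k/2$ take the value zero, and also a value of at least $2^{-n_0}/s$, each with probability bounded below. Hence $\operatorname{var}D_k\asymp k$, and $D_k/\sqrt{\operatorname{var}D_k}$ is asymptotically $N(0,1)$. Also, $EW_k\ge\operatorname{var}D_k$ and $W_k/EW_k\to1$ in probability. For an independent $N(0,1)$ variable $Z$, it follows that

$$\liminf_{j\to\infty}\Pr\{0<|D_k|<|Z|\sqrt{W_k}\}\ge\tfrac12 .\tag{7}$$

Fix $j_r$, and the corresponding $k_r\ge r$, so that this probability exceeds $1/3$ for every $t$.

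The conditional probability of the event in (7) is lower semicontinuous in $(x,x_1,\dots,x_{k_r})$, and this vector has finitely many possible values. So the probability stays at least $1/3$ when all these points move by at most some $\delta_r>0$. Choose the later $j_l$ so that $|X-X_r|\le\delta_r$. The bound then holds for inputs with law $P$ and all $x\in S_r$.

**The error.** Given all inputs, and when $D_k\ne0$, the estimate (3) is Gaussian with variance $W_k/D_k^2$. The probability that a Gaussian variable misses an interval is smallest when it is centered on that interval. Hence $\Pr\{|\hat\mu^{(k_r)}(x)-\mu(x)|>1\}\ge1/3$ on $S_r$. By the Borel–Cantelli lemma, almost every $x$ belongs to infinitely many $S_r$. ∎

### B. The constrained read-out (Theorem 2)

Write $K=K_{J-1}$. We use the Jackson and Bernstein inequalities in the following forms (DeVore and Lorentz, 1993, Chapter 7):

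- A 2-periodic function with $\|u\|_\nu\le1$ is uniformly within $O(N^{-\nu})$ of a trigonometric polynomial of degree at most $N$ and of $\nu$-norm $O(1)$.
- A trigonometric polynomial of degree at most $N$ with $\|u\|_\nu\le1$ satisfies $\|u^{(l)}\|_\infty\lesssim N^{(l-\nu)_+}$ for $l\le p$.

Applying the first fact to a periodic extension of $\mu$ gives $\mu^*\in\mathcal F$ with $|\mu^*-\mu|\lesssim\rho$ on $[0,1]$. This is how $L'$ is chosen. Since $\gamma\le\min\{\nu,p\}$, (2) gives $\|Ku-u\|_\infty\lesssim\rho\|u\|_\nu$.

**Bias error.** The exponent $\gamma$ comes from the following estimate.

**Lemma 1.** *If $u,v$ are trigonometric polynomials of degree at most $N$ with $\|u\|_\nu,\|v\|_\nu\le1$, then $\|K(uv)-Ku\cdot Kv\|_\infty\lesssim\rho^2$.*

*Proof.* By polarization, take $u=v$. Fix $x$ and put $F(t)=(u(t)-u(x))^2$. Then

$$K(u^2)(x)-(Ku(x))^2=KF(x)-(Ku(x)-u(x))^2 ,$$

so it suffices to bound $KF(x)$. If $\nu\le1$, then $|KF(x)|\lesssim\varepsilon^{2\nu}=\varepsilon^{2\gamma}$.

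Let $\nu>1$. Since $F(x)=0$, polynomial reproduction gives $|KF(x)|\lesssim\varepsilon^p\sup|F^{(p)}(t)|$, with the supremum over $|t-x|\le2s\varepsilon$. For such $t$, Leibniz's rule and $N\le\varepsilon^{-\gamma/\nu}\le1/\varepsilon$ give

$$|F^{(p)}(t)|\lesssim\varepsilon N^{(p-\nu)_+}+\sum_{l=1}^{p-1}N^{(l-\nu)_++(p-l-\nu)_+}\lesssim N^{(p-1-\nu)_+}.$$

If $\nu\ge p-1$, we obtain $|KF(x)|\lesssim\varepsilon^p=\varepsilon^{2\gamma}$. Otherwise $\gamma/\nu=p/(p+\nu-1)$, and

$$\varepsilon^pN^{p-1-\nu}\le\varepsilon^{p-p(p-1-\nu)/(p+\nu-1)}=\varepsilon^{2\gamma}.\qquad∎$$

**Variance.** For a bounded function $u$ on the line,

$$\int u\tilde f=\frac1k\sum_{i\le k}u_i(x_i),\qquad\int u\tilde g=\frac1k\sum_{i\le k}u_i(x_i)y_i,$$

where

$$u_i=Ku+\sum_{j=M}^{J-2}e_{ij}(K_{j+1}-K_j)u,\qquad e_{ij}=\frac{k\,1\{i>\kappa_j\}}{k-\kappa_j}-1 .$$

Here $\sum_ie_{ij}=0$, so the two integrals have means $\int Ku\,dP$ and $\int\mu Ku\,dP$. Also, $k^{-1}\sum_ie_{ij}^2=\kappa_j/(k-\kappa_j)\le2\kappa_j/k$.

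Define the Euclidean seminorm $\|u\|_*^2=k^{-1}\sum_i\|u_i\|_P^2$. If $\|u\|_\nu\lesssim1$, then (2) gives

$$\|u\|_*\lesssim\|u\|_P+\varepsilon^\gamma+k^{-1/2}\sum_{j=M}^{J-2}2^{(c/2-\gamma)j}\lesssim\|u\|_P+\rho ,\tag{8}$$

because the term with the sum is $O(\varepsilon^\gamma+k^{-1/2}\log k)$.

Write $y_i=\mu(x_i)+\xi_i$, where $\xi_i=z_i+\sum_{l\ge1}\lambda_l(m(x_{i-l})-Em(x_1))$, and let $\bar u_i=\int u_i\,dP$. Then

$$\sum_iu_i(x_i)y_i=\sum_iu_i(x_i)\mu(x_i)+\sum_i(u_i(x_i)-\bar u_i)\xi_i+\sum_i\bar u_i\xi_i .$$

The first sum has independent terms. The second has orthogonal zero-mean terms, since $x_i$ is independent of the noise and of earlier inputs. The third has variance $O(\sum\bar u_i^2)$, by Assumption 4 and Minkowski's inequality in $l$. Therefore

$$\operatorname{var}\int u\tilde g+\operatorname{var}\int u\tilde f\lesssim\|u\|_*^2/k .$$

Trigonometric polynomials of degree at most $2N$ form a space of dimension $4N+1$. On the null space of $\|\cdot\|_*$, both centered integrals vanish almost surely. Expanding in an orthonormal basis of a complement, we obtain a random variable $W$ such that, for all $u$ in the space simultaneously,

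$$\Big|\int u\tilde f-\int Ku\,dP\Big|+\Big|\int u\tilde g-\int\mu Ku\,dP\Big|\le W\|u\|_*,\qquad EW^2\lesssim\frac Nk\le\rho^2 .\tag{9}$$

**Mean square error.** Let $d=\tilde\mu-\mu^*$. Both $d$ and $d\tilde\mu$ have degree at most $2N$ and bounded $\nu$-norms, and $\|d\tilde\mu\|_P\lesssim\|d\|_P$. Taking $u=\mu^*$ in (5) and using (8) and (9), we get

$$\int[K(d\tilde\mu)-\mu Kd]\,dP\lesssim W(\|d\|_P+\rho).$$

By Lemma 1, the integrand equals $Kd\cdot(K\tilde\mu-\mu)+O(\rho^2)$. Each of the two factors is $d+O(\rho)$, uniformly on $[0,1]$. Hence

$$\|d\|_P^2\lesssim(W+\rho)(\|d\|_P+\rho),$$

so $\|d\|_P\lesssim W+\rho$. This proves the first claim. For the exact array we have $W=0$, and the remaining steps need only $\rho\ge\varepsilon^\gamma$. ∎

### C. Systems with identical coefficients (Theorem 3)

**Multiplication by the argument.** We first find the functions that stay in a scaling space after multiplication by $t$.

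**Lemma 2.** *There is an integer $R_0\ge2$ with the following property. If $F(t)$ and $tF(t)$ are both restrictions to $[0,R_0]$ of elements of $V_0$, then $F$ is a polynomial of degree at most $p-2$.*

*Proof.* Let $U_j=V_j|_{[0,1]}$ and $\mathcal E_j=\{F\in U_j:tF\in U_j\}$. These spaces increase with $j$. We claim that the dimension of $\mathcal E_j$ is bounded.

Rescale to $[0,R]$, where $R=2^j\ge s$, and write $F=\sum_{-s<n<R}w_n\varphi(\cdot-n)$. For $0\le l\le R-s$, the function $tF$ is orthogonal to $\psi(\cdot-l)$. This gives

$$\sum_nw_nb_{n-l}=0,\qquad b_n=\int t\psi(t)\varphi(t-n)\,dt .$$

The sequence $\{b_n\}$ is supported in $|n|<s$. It is nonzero, because $t^{p-1}\in V_0$ and $\int t^p\psi\ne0$. Its shifts are therefore linearly independent, and $\dim\mathcal E_j\le2s-2$. It follows that $\mathcal E_j$ equals a fixed space $\mathcal E$ for all $j\ge j_0$, where we take $j_0\ge1$.

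We now use the familiar smoothing argument for finite-dimensional spaces of translates (cf. Anselone and Korevaar, 1964). For $F\in\mathcal E$, put $F_a(t)=F(a+t/2)$. For dyadic $a\in[0,1/2]$, both $F_a$ and $tF_a$ lie in some $U_j$, so $F_a\in\mathcal E$. Since $\mathcal E$ is closed in $C[0,1]$, this holds for all $a\in[0,1/2]$.

Averages of $F_a$ with smooth weights supported in $(0,1/2)$ are $C^\infty$ elements of $\mathcal E$, and they approximate every $F_a$. The $C^\infty$ elements form a subspace of the finite-dimensional space $\mathcal E$, and so a closed one. Hence every $F_a$ is smooth, and so is $F$.

If $u\in U_j$ is smooth, then $\int u\psi_{ln}=0$ whenever $l\ge j$ and $\psi_{ln}$ is supported in $(0,1)$. Let $l\to\infty$ and $2^{-l}n\to t$. Taylor's formula gives $u^{(p)}(t)\int x^p\psi=0$, so $u^{(p)}=0$. Applying this to $F$ and to $tF$ proves the lemma with $R_0=2^{j_0}$. ∎

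**Lemma 3.** *Let $R\ge R_0$ be an integer. Let $G$ be bounded, supported in $[0,R]$, and orthogonal to polynomials of degree at most $p-2$. There are integer translates $I_0,\dots,I_R\subset[0,R]$ of $[0,R_0]$, with bounded overlap, and functions $G_l,\sigma_l$ supported in $I_l$, such that $G=\sum_lG_l$,*

$$\|G_l\|_\infty+\|\sigma_l\|_\infty\lesssim R^{p-1}\|G\|_\infty ,$$

*and*

$$\int\sigma_lF=0,\qquad\int(t\sigma_l-G_l)F=0\qquad\text{for all }F\in V_0 .\tag{10}$$

*Proof.* Let $H$ be the $(p-1)$-fold primitive of $G$ that vanishes for $t<0$. By the moment conditions, it is supported in $[0,R]$. Its derivatives of orders $0,\dots,p-1$ are bounded by $R^{p-1}\|G\|_\infty$.

Take a smooth $\chi$ supported in $[-1,1]$ with $\sum_l\chi(\cdot-l)=1$, and put $G_l=(\chi(\cdot-l)H)^{(p-1)}$. These functions sum to $G$, obey the stated bound, and are orthogonal to polynomials of degree at most $p-2$. Choose $I_l$ to contain $[l-1,l+1]\cap[0,R]$.

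Let $U=V_0|_{I_l}$. On $U+tU$, define the functional

$$F_1+tF_2\mapsto\int G_lF_2 .$$

It is well defined: if $F_1+tF_2=0$, then $F_2$ is a polynomial of degree at most $p-2$ by Lemma 2. Let $\sigma_l\in U+tU$ represent it in $L_2(I_l)$. Then (10) holds. The first identity in (10) allows $t$ to be replaced by any shift of $t$ in the second. Up to translation, we are therefore solving one fixed finite-dimensional problem, and $\|\sigma_l\|_\infty\lesssim\|G_l\|_\infty$. ∎

**The two systems for $\nu>1$.** We use a parameter $\theta$, equal to $p$ here and to $p+1$ in Section D. With $\bar\nu=\min\{\nu,p-1\}$, put

$$R=\max\{R_0,\lfloor\varepsilon^{-(\bar\nu-1)/(\theta+\bar\nu-1)}\rfloor\},\qquad h=R\varepsilon .$$

Then $h\to0$ and

$$h^{\bar\nu}\asymp\varepsilon^{\theta\bar\nu/(\theta+\bar\nu-1)},\qquad R^{p-1}h^{\bar\nu}/\varepsilon\asymp R^{p-\theta}.\tag{11}$$

Fix a nonzero function $D$ that is orthogonal on $[0,1]$ to polynomials of degree at most $p-2$:

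- if $\nu\le p-1$, take a smooth $D$ supported in $(0,1)$;
- if $\nu>p-1$, take the Legendre polynomial of degree $p-1$ for $[0,1]$.

Let $d(x)=\eta h^{\bar\nu}D(x/h)$. In both cases $\|d\|_\nu\lesssim\eta$ on $[0,1]$. In the second case this holds because $d$ is a polynomial with coefficients $O(\eta)$.

Apply Lemma 3 to $G(t)=2d(\varepsilon t)/\varepsilon$ on $[0,R]$. By (11),

$$\|G_l\|_\infty+\|\sigma_l\|_\infty\lesssim\eta R^{p-\theta}.\tag{12}$$

For $\eta$ below a small constant, $\|d\|_\nu\le1/2$ and $\sum_l|\sigma_l|\le1/2$. With $\sigma=\sum_l\sigma_l$, define

$$P_1=\text{uniform law on }[0,h],\qquad\mu_1(x)=x/2+d(x),$$

$$dP_0=(1+\sigma(x/\varepsilon))\,dP_1,\qquad\mu_0(x)=x/2 .$$

Since $1\in V_0$, (10) shows that $P_0$ is a probability law. It also gives

$$\int u\,dP_0=\int u\,dP_1,\qquad\int u\mu_0\,dP_0=\int u\mu_1\,dP_1\qquad(u\in V_J).$$

All active basis functions belong to $V_J$, so the exact arrays coincide. As $P_0\ge P_1/2$, the triangle inequality yields

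$$\|u-\mu_0\|_{P_0}^2+\|u-\mu_1\|_{P_1}^2\ge\tfrac14\|d\|_{P_1}^2\asymp\eta^2h^{2\bar\nu}\tag{13}$$

for every function $u$. For $\theta=p$ and constant $\eta$, the right side is of order $\varepsilon^{2\gamma}$.

**The remaining claims.** For $\nu\le1$, take $h=\varepsilon$ and let $P_0=P_1$ be uniform on $[0,h]$. Take $\mu_0=0$ and $\mu_1=d=\eta h^\nu D(\cdot/h)$, where $D\ne0$ is smooth, supported in $(0,1)$, and orthogonal to the finite-dimensional space $V_0|_{[0,1]}$. The exact arrays coincide, and $\|d\|_{P_1}\asymp\varepsilon^\nu=\varepsilon^\gamma$.

Finally, if $\nu\le p-1$, then $d$ is supported inside $(0,h)$. Let $P_1$ be uniform on $[0,1]$, and repeat $d$ and the density perturbation on the $\lfloor1/h\rfloor$ consecutive intervals of length $h$. The orthogonality relations are invariant under these shifts. The order of $\|d\|_{P_1}$ and the bound on $\|d\|_\nu$ are unchanged, and both densities lie in $[1/2,3/2]$. ∎

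### D. Arbitrary read-outs (Theorem 4)

**Sums with equal means.** Let $I=[0,R_0]$, let $\{F_a\}$ be a basis of $V_0|_I$, and put $\Phi(t,y)=(F_a(t),yF_a(t))_a$. The next lemma combines Lindeberg's replacement method with the splitting of a smooth component (cf. Bally and Caramellino, 2016).

**Lemma 4.** *Let $\varphi\in C^1$. Let $Q,Q'$ be laws on $I\times\mathbb R$ with finite second moments, whose densities are at least $\delta>0$ on $I\times[0,1]$, and under which $\Phi$ has the same mean. For every $n$, the total variation distance between the corresponding laws of the sum of $n$ independent copies of $\Phi$ is at most $C_\delta\int(1+y^2)\,d|Q-Q'|$.*

*Proof.* Subtract a fixed value of $\Phi$, so that $\Phi$ takes values in the linear space $\mathcal H$ spanned by its increments. Since $\Phi$ is $C^1$ and affine in $y$, its partial derivatives at interior points of $I\times[0,1]$ span $\mathcal H$. For $r=\dim\mathcal H$, the sum of $r$ copies of $\Phi$ is therefore a submersion at some interior point of $(I\times[0,1])^r$.

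Let $q,q'$ be the laws of $\Phi$ under $Q,Q'$. By the implicit function theorem, every convolution of $r$ factors from $\{q,q'\}$ dominates a fixed multiple of Lebesgue measure on a fixed ball in $\mathcal H$. So it dominates a fixed multiple of a smooth compactly supported density $\omega$ with finite Fisher information.

Split a convolution of $n-1$ such factors into groups of $r$. By the binomial tail bound, for large $n$ it has the form $\omega^{*2\ell}*\pi_1+\pi_2$. Here $\ell\asymp n$, the positive measure $\pi_1$ has mass at most 1, and the mass of $\pi_2$ is exponentially small in $n$.

The score of $\omega^{*\ell}$ is the conditional expectation of the average of $\ell$ independent scores of $\omega$. So the first derivatives of $\omega^{*\ell}$ have $L_1$ norms $O(\ell^{-1/2})$, and the second derivatives of $\omega^{*2\ell}$ have $L_1$ norms $O(1/\ell)$. The signed measure $q-q'$ has zero mass and zero mean. Taylor's formula gives

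$$\|(q-q')*\omega^{*2\ell}\|_1\le\frac{C_\delta}{n}\int|v|^2\,d|q-q'|(v).$$

Now sum the $n$ terms of

$$q^{*n}-q'^{*n}=\sum_{i<n}(q-q')*q^{*i}*q'^{*(n-1-i)}.$$

The parts containing $\pi_2$ contribute at most $C_\delta\int d|q-q'|$ in total. For bounded $n$, the same identity gives the claim directly. ∎

**A chain of local changes.** Use the construction of Section C with $\theta=p+1$, and work in the variable $t=x/\varepsilon\in[0,R]$. For $l=0,\dots,R+1$, put

$$f_l=1+\sum_{i<l}\sigma_i,\qquad g_l=\frac\varepsilon2\Big(tf_l+\sum_{i\ge l}G_i\Big).$$

Let $Q_l$ be the law of $(t,y)$ in the static system with input density $f_l/R$ and regression function $g_l/f_l$. Then $Q_0$ corresponds to $(P_1,\mu_1)$ and $Q_{R+1}$ to $(P_0,\mu_0)$. The intermediate systems need not satisfy Assumption 1. We use only that $1/2\le f_l\le3/2$ and that the $g_l$ are uniformly bounded.

The laws $Q_l$ and $Q_{l+1}$ agree outside $I_l\times\mathbb R$, and so give this set the same mass. Consider their conditional laws on it, translated to $I\times\mathbb R$. By (10), they give $\Phi$ the same mean. Their densities are bounded below on $I\times[0,1]$. By (12), the integral in Lemma 4 is $O(\eta/R)$.

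Divide the measurements into at most $J+1$ groups according to the value of $J(i)$. The array $T_k$ is a function of the group sums of $(\varphi_{Jn}(x_i),\,y_i\varphi_{Jn}(x_i))_n$. Condition on which measurements have $t\in I_l$ and on the values of all the others. These data have the same law under $Q_l$ and $Q_{l+1}$. Lemma 4, applied to each group, shows that replacing $Q_l$ by $Q_{l+1}$ changes the law of $T_k$ by $O(J\eta/R)$ in total variation.

Summing over $l$, the laws of $T_k$ under the two end systems are within $O(J\eta)$ of each other. Take $\eta$ to be a small multiple of $1/J$, so that this distance is at most $1/2$. The two laws then have a common part of mass at least $1/2$. Integrating (13) with $u=\check\mu$ over this part, and using (11), gives

$$\max_{b=0,1}E_b\|\check\mu-\mu_b\|_{P_b}^2\gtrsim\eta^2h^{2\bar\nu}\asymp\frac{\varepsilon^{2\gamma'}}{J^2}\asymp\frac{k^{-2\gamma'/c}}{\log^2k}.\qquad∎$$
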